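# When are MM-estimators optimal for structured covariance matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** MM-estimators for a linearly structured covariance matrix weight each observation by its Mahalanobis distance. We determine the structures for which a suitable loss function brings them arbitrarily close to the optimal trade-off between efficiency and gross-error sensitivity for the shape. Up to congruence, these are the real, complex, and quaternion Hermitian matrices, together with one octonionic model in dimension 16. For every other structure, the entire class is suboptimal at almost all parameter values. We also characterize the structures for which variance and sensitivity can be lowered for all scale invariant parameters at once. These include Toeplitz matrices and the usual variance component models. At the normal distribution we determine the size of the loss up to a constant that depends on neither the structure nor the dimension. For a random intercept, the loss is proportional to the number of measurements per subject. All improvements are realized by estimators with the same breakdown point as the MM-estimator.

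## 1 Introduction

In linear models for repeated measurements, the covariance matrix of the $k$ responses of a subject is often a linear combination of a few known matrices. Mixed effects models and stationary time series are of this type. Many quantities of interest, such as correlations and ratios of variance components, depend only on the shape of this matrix.

High breakdown estimators for such models were proposed by Copt and Victoria-Feser [6] and studied in general by Lopuhaä *et al* [14]. Building on Yohai [22] and Tatsuoka and Tyler [18], Lopuhaä [13] developed MM-estimators with auxiliary scale. One loss function fixes their breakdown point, and a second one, $\rho_1$, remains free for tuning. The asymptotic variance and the gross-error sensitivity (GES) of the shape estimator are then governed by two scalars, $\sigma_1$ and $G_2$. Neither scalar depends on the structure; see also [12] and, for unstructured matrices, Kent and Tyler [10].

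These scalars compare MM-estimators with each other. They do not tell us whether tuning $\rho_1$ gives the best trade-off that any estimator can have. For an unstructured matrix, the optimal estimators in the sense of Hampel do use weights that depend only on the Mahalanobis distance, see Hampel *et al* [7, Ch. 5]. Adrover [1] shows that the estimator of Tyler [19] even minimizes the maximum bias among M-estimators. These results rest on affine equivariance, which a structure generally destroys. For mixed models, several estimators treat parts of the residual separately, see Stahel and Welsh [17], Koller [11], and Agostinelli and Yohai [2]. We know of no earlier result that says for which structures one has to go beyond the Mahalanobis distance, or how much is lost by not doing so.

We answer both questions for all linear structures. Distance weights suffice precisely for Hermitian matrices over the normed division algebras. For most structures used in practice, every MM-estimator is beaten in both variance and GES, for every scale invariant parameter and at every parameter value. Moreover, a single rank one matrix in the structure makes the GES of an MM-estimator equal to that in the unstructured model, which is at least of order $k$. At the normal distribution, the attainable GES is of order $\sqrt{l}$, where $l$ is the number of covariance parameters.

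Section 2 describes the model, and Section 3 sets up the comparison. Section 4 classifies the structures for which MM-estimators are optimal. Section 5 treats simultaneous improvement, and Section 6 the size of the loss. The improved estimators are constructed in Section 7 and illustrated in Section 8. The proofs are collected in Section 9.

## 2 Linear covariance structures

We observe independent copies $(y_i,X_i)$, $i=1,\ldots,n$, of $(y,X)\in\mathbb R^k\times\mathbb R^{k\times q}$ with distribution $P$. Two conditions are in force throughout.

**(V)** $V(\theta)=\theta_1L_1+\cdots+\theta_lL_l$, where $l\geq2$ and the $L_j$ are linearly independent symmetric $k\times k$ matrices. The parameter set $\Theta\subset\mathbb R^l$ is a nonempty open cone on which $V(\theta)$ is positive definite.

**(E)** For some $(\beta^*,\theta^*)\in\mathbb R^q\times\Theta$ and $\Sigma=V(\theta^*)$, the vector $z=\Sigma^{-1/2}(y-X\beta^*)$ is independent of $X$ and has density $m(\|z\|^2)$. The given function $m$ is positive and continuously differentiable on $[0,\infty)$, with $m'<0$. Furthermore, $\mathbb E\|X\|^2<\infty$ and $\mathbb E\psi(\|z\|)^2<\infty$, where $\psi(r)=-2r^2m'(r^2)/m(r^2)$.

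Condition (E) covers the normal distribution, where $\psi(r)=r^2$, and all Student distributions. We write $r=\|z\|$, $u=z/r$, and $\psi=\psi(r)$. The direction $u$ is uniform on the unit sphere and independent of $r$. We have $\psi>0$ and, by partial integration, $\mathbb E\psi=k$.

By the *structure* we mean the span $\mathcal L$ of $L_1,\ldots,L_l$. The structures $\mathcal L$ and $C\mathcal LC^T$, with $C$ nonsingular, are called *congruent*.

**Example 1.** The mixed effects model has $V(\theta)=\theta_1I_k+\sum_{j\geq2}\theta_jZ_jZ_j^T$, for known matrices $Z_j$. The random intercept model is the case $l=2$, $Z_2=(1,\ldots,1)^T$.

**Example 2.** For stationary errors, $\mathcal L$ is the space of symmetric Toeplitz matrices, and $l=k$.

**Example 3.** Let $\mathbb F$ be the real numbers, complex numbers, quaternions, or octonions, identified with $\mathbb R^d$ for $d=1,2,4,8$. Let $U_a$ be the matrix of left multiplication by $a\in\mathbb F$. For $p\geq2$ and $k=pd$, the *Hermitian structure* $\mathcal H_p(\mathbb F)$ consists of the symmetric matrices with $d\times d$ blocks whose diagonal blocks are multiples of $I_d$ and whose blocks above the diagonal are arbitrary matrices $U_a$. For the octonions we only allow $p=2$, so that $k=16$ and $l=10$. The space $\mathcal H_k(\mathbb R)$ is the unstructured model.

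## 3 Definitions

For symmetric matrices, let $\langle A,B\rangle=\operatorname{tr}(AB)$, with norm $\|\cdot\|$, and let $\lambda_1(A)$ be the largest eigenvalue. Fix $\theta\in\Theta$ and $\Sigma=V(\theta)$. Let
$$
\mathcal A=\Sigma^{-1/2}\mathcal L\,\Sigma^{-1/2},\qquad
\mathcal T=\{A\in\mathcal A:\operatorname{tr}A=0\},\qquad
Q(u)=\Pi(uu^T),
$$
where $\Pi$ is the orthogonal projection onto $\mathcal T$. We add a subscript $\theta$ when needed. Note that $I_k\in\mathcal A$, that $\dim\mathcal T=l-1$, and that $\langle A,Q(u)\rangle=u^TAu$ for $A\in\mathcal T$. With $\nu=k(k+2)$, the moments of $u$ give
$$
\mathbb EQ=0,\qquad \mathbb E[\langle A,Q\rangle Q]=\frac2\nu A,\quad A\in\mathcal T.\tag{3.1}
$$
Define
$$
\bar Q=(\mathbb E\|Q\|^2)^{1/2}=\sqrt{\frac{2(l-1)}{\nu}},\qquad
\chi(\theta)=\frac{\max_{\|u\|=1}\|Q(u)\|}{\bar Q}.
$$
The function $\chi$ is continuous and at least one. It equals one if and only if $\|Q\|$ is constant on the sphere.

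We measure the shape of a matrix $V$ relative to $\Sigma$ by
$$
S(V)=\frac{W}{|W|^{1/k}}-I_k,\qquad W=\Sigma^{-1/2}V\Sigma^{-1/2}.
$$
In the direction $\Sigma^{1/2}(A+aI_k)\Sigma^{1/2}$, with $A\in\mathcal T$ and $a\in\mathbb R$, the derivative of $S$ at $\Sigma$ is $A$. The score of the model in this direction is
$$
\tfrac12\psi\,\langle A,Q(u)\rangle+\tfrac12a(\psi-k).\tag{3.2}
$$
Accordingly, an *influence curve* at $\theta$ is a square integrable function $\phi(z,X)\in\mathcal T$ such that
$$
\mathbb E\phi=0,\qquad \mathbb E[\psi\phi]=0,\qquad
\mathbb E[\psi\langle A,Q\rangle\phi]=2A,\quad A\in\mathcal T.\tag{3.3}
$$
These are the standard conditions satisfied by the influence function of every regular asymptotically linear estimator of shape, see [7, Ch. 4] and Rieder [15, Ch. 4]. We omit orthogonality to the regression score. It holds for curves that are even in $z$, and all curves that we construct are even.

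We compare influence curves by means of
$$
\sigma(\phi)=\tfrac12\max_{A\in\mathcal T,\,\|A\|=1}\mathbb E\langle A,\phi\rangle^2,\qquad
G(\phi)=\operatorname{ess\,sup}\|\phi\|,\qquad
G_A(\phi)=\operatorname{ess\,sup}\langle A,\phi\rangle .
$$
By (3.1) and (3.2), the Fisher information on $\mathcal T$ is a multiple of the identity. Hence $G$ is a multiple of the information-standardized GES. A smooth scale invariant real parameter has influence function $\langle A,\phi\rangle$ for some $A\in\mathcal T$. Its upward and downward sensitivities are $G_A$ and $G_{-A}$.

For the MM-estimators of [13], fix a biweight function $\rho_0$ with cut-off $c_0$, and take $b_0=\mathbb E\rho_0(r)$, so that the auxiliary scale is Fisher consistent. We allow every even, twice continuously differentiable $\rho_1$ with $\rho_1(0)=0$ that is strictly increasing on some interval $[0,c_1]$, is constant beyond it, and satisfies
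$$
\rho_1/\sup\rho_1\leq\rho_0/\sup\rho_0.\tag{3.4}
$$
In our notation, Theorems 6 and 8 of [13] state that, under their regularity conditions, the MM-estimator of shape has influence function
$$
\phi(z)=w(r)Q(u),\qquad w(r)=\frac{\nu\,r\rho_1'(r)}{\mathbb E[r\rho_1'(r)\psi]},\tag{3.5}
$$
and is asymptotically normal with the variance of $\phi$. We call such a function $w$ an *MM-weight*. The variance operator of $wQ$ is $2\sigma_1$ times the identity on $\mathcal T$, and
$$
\sigma(wQ)=\sigma_1=\frac{\mathbb Ew^2}{\nu},\qquad
G(wQ)=\chi\bar Q\sup w,\qquad
G_A(wQ)=\lambda_1(A)\sup w.\tag{3.6}
$$
The index $G_2$ of [13] equals $\sup w/(k+2)$. An influence curve with $\sigma(\phi)<\sigma_1$ has a smaller variance than the MM-estimator in every direction.

The Cramér–Rao bound for $\sigma$ is $s_0=\nu/\mathbb E\psi^2$, and every MM-weight has $\sigma_1>s_0$. For $s>s_0$, let $g(s)$ be the infimum of $\sup w$ over all MM-weights with $\sigma_1<s$. The best sensitivities at variance level $s$, among MM-estimators and among all influence curves, are
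$$
G_{\rm MM}(\theta,s)=g(s)\chi(\theta)\bar Q,\qquad
G_{\rm opt}(\theta,s)=\inf\{G(\phi):\sigma(\phi)<s\}.
$$

**Lemma 1.** *The value $g(s)$ equals the infimum of $\operatorname{ess\,sup}|w|$ over all measurable $w$ with $\mathbb E[w\psi]=\nu$ and $\mathbb Ew^2<s\nu$. The function $g$ is finite and convex on $(s_0,\infty)$. It satisfies $g(s)\geq k+2$, with equality for $s>(k+2)/k$.*

Our comparisons therefore apply to every estimator with an influence function of the form $w(r)Q(u)$. This includes the M- and S-estimators in [12, 14].

The improvements modify the second factor in (3.5). A *direction function* is an even Lipschitz function $h$ from the unit sphere to $\mathcal T$ with
$$
\mathbb Eh=0,\qquad\mathbb E[\langle A,Q\rangle h]=\frac2\nu A,\quad A\in\mathcal T.\tag{3.7}
$$
If $w$ is an MM-weight, then $w(r)h(u)$ satisfies (3.3), and we call it a *product curve*. Section 7 turns product curves into estimators.

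## 4 Structures for which MM-estimators are optimal

At a single parameter value, optimality is decided by $\chi$.

**Theorem 1.** *For all $\theta\in\Theta$ and $s>s_0$,*
$$
G_{\rm MM}(\theta,s)/\chi(\theta)\leq G_{\rm opt}(\theta,s)\leq G_{\rm MM}(\theta,s).
$$
*If $\chi(\theta)>1$, then some product curve satisfies $\sigma(\phi)<s$ and $G(\phi)<G_{\rm MM}(\theta,s)$.*

This agrees with the principle in [7, Ch. 4] that optimal estimators truncate the norm of a standardized score. Here that norm is a function of the distance alone exactly when $\chi=1$. Our main result identifies the structures with this property.

**Theorem 2.**

*(i) If $\mathcal L$ is congruent to one of the Hermitian structures of Example 3, then $\chi\equiv1$. Hence $G_{\rm opt}(\theta,s)=G_{\rm MM}(\theta,s)$ for all $\theta\in\Theta$ and $s>s_0$.*

*(ii) For every other structure, $\{\theta:\chi(\theta)=1\}$ is a relatively closed Lebesgue null set. Outside this set, $G_{\rm opt}(\theta,s)<G_{\rm MM}(\theta,s)$ for all $s>s_0$.*

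The answer is the same for every elliptical density in (E) and for every efficiency level. For odd $k$, case (i) contains only the unstructured model.

Structures that are closed under the product $AB+BA$, called Jordan algebras, appear in the theory of complete sufficient statistics, see Seely [16] and Jensen [8]. Complex and quaternion blocks appear in the invariant normal models of Andersson [3]. Theorem 2 assumes neither an algebra nor a symmetry group, and the class it produces is much smaller. For instance, the random intercept structure is a Jordan algebra and is defined by permutation symmetry, but it falls under (ii).

**Corollary 1.** *Suppose $\mathcal L$ contains a matrix of rank one. Then for all $\theta\in\Theta$,*
$$
G_{\rm MM}(\theta,s)=g(s)\sqrt{1-1/k},\qquad
\chi(\theta)^2=\frac{(k-1)(k+2)}{2(l-1)}.
$$
*In particular, $G_{\rm MM}$ is the same as in the unstructured model, and $\chi>1$ everywhere unless the model is unstructured.*

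This applies to Toeplitz matrices and to every mixed model with a random intercept.

**Remark 4.1.** The null set in Theorem 2(ii) need not be empty. Let $k=4$, and let $\mathcal L$ be spanned by $I_4$ and the orthogonal complement of $\mathcal H_2(\mathbb C)$. Then $l=7$, so $\mathcal L$ is not congruent to a Hermitian structure. At $\Sigma=I_4$, however, formula (9.1) below gives $\|Q\|^2\equiv1/2$.

## 5 Improvement for all parameters at once

Theorem 2 measures sensitivity in one particular norm. We now ask when the improvement holds however sensitivity is measured. By (3.6), the infimum of $G_A$ over MM-estimators with $\sigma_1<s$ is $g(s)\lambda_1(A)$. The relevant condition on the structure is the following.

**(N)** If $\Phi:\mathbb R^k\to\mathcal L$ has entries that are quadratic forms in $x$, and $\Phi(x)$ is positive semidefinite with $\Phi(x)x=0$ for all $x$, then $\Phi\equiv0$.

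**Theorem 3.** *Consider the property that, for some $\eta<1$,*
$$
\sigma(\phi)<s\quad\text{and}\quad G_A(\phi)\leq\eta\,g(s)\lambda_1(A)\quad\text{for all }A\in\mathcal T.\tag{5.1}
$$

*(i) If (N) holds, then for all $\theta\in\Theta$ and $s>s_0$, some product curve satisfies (5.1).*

*(ii) If (N) fails, then for all $\theta\in\Theta$ and $s>(k+2)/k$, no influence curve satisfies (5.1).*

A seminorm is a supremum of linear functionals. Hence (5.1) lowers the GES by at least the factor $\eta$ in every seminorm.

**Corollary 2.** *Condition (N) holds if there is one vector $x$ such that $Lx\neq0$ for all nonzero positive semidefinite $L\in\mathcal L$. In particular, it holds*

*(a) for Toeplitz matrices;*

*(b) in Example 1, when each $Z_j$ is an incidence matrix with exactly one 1 in each row;*

*(c) in Example 1, when $[Z_2\cdots Z_l]$ has full column rank, less than $k$.*

Part (b) covers crossed and nested random factors, and part (c) covers uncorrelated random slopes.

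Condition (N) fails when two random effects, with linearly independent design vectors $a$ and $b$, have an unrestricted covariance matrix. To see this, take $\Phi(x)=vv^T$ with $v=(a^Tx)b-(b^Tx)a$. Corollary 1 and Theorem 1 still give an improvement of $G$ in such models, unless the model is unstructured.

## 6 The size of the loss

By Theorem 1, the gain over MM-estimators is at most a factor $\chi$. A gain of this order is always available at a small cost in efficiency.

**Theorem 4.** *Let $\theta\in\Theta$.*

*(i) For $0<\delta\leq1/5$, there is a direction function $h$ such that for every MM-weight $w$,*
$$
\sigma(wh)\leq\frac{\sigma(wQ)}{1-\delta},\qquad
G(wh)\leq\frac{2}{\chi(\theta)\sqrt\delta}\,G(wQ).
$$

*(ii) At the normal distribution, $s_0=1$. For each $s>1$ there is a constant $C_s$, depending on $s$ only, such that some product curve has $\sigma(\phi)<s$ and $G(\phi)<C_s\sqrt{l-1}$. Moreover,*
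$$
\sqrt{2(l-1)}\leq G_{\rm opt}(\theta,s)\leq C_s\sqrt{l-1},\qquad
\frac{\chi(\theta)}{C_s}\leq\frac{G_{\rm MM}(\theta,s)}{G_{\rm opt}(\theta,s)}\leq\chi(\theta).
$$

The function $h$ is the truncated and recentered score of [7, Ch. 4], applied to the direction only. What the theorem adds is a bound that is uniform over dimensions, structures, and parameter values.

Together with Corollary 1, part (ii) shows that MM-estimators lose a factor of order $\sqrt k$ for Toeplitz matrices. In the random intercept model they lose a factor of order $k$, while $G_{\rm opt}$ stays bounded.

## 7 Breakdown point, influence function, and asymptotic normality

We add one stage to the three stages of the MM-estimator, following the one-step principle, see Bickel [5]. Let $(\beta_{1,n},\theta_{1,n})=\zeta(\mathbb P_n)$ be the MM-estimator, where $\mathbb P_n$ is the empirical measure. We use only the following properties, for which sufficient conditions are given in [13].

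**(I)** $\zeta(P)=(\beta^*,\theta^*)$, the influence function of $\zeta$ at $P$ exists, and $\zeta(\mathbb P_n)-\zeta(P)=O_P(n^{-1/2})$.

Let $U\subset\Theta$ be open, and consider a family $\phi_\theta(z)$, $\theta\in U$, subject to the following condition.

**(F)** Each $\phi_\theta$ is an even influence curve at $\theta$. For every compact $C\subset U$, the map $(\theta,z)\mapsto\phi_\theta(z)$ is Lipschitz on $C\times\mathbb R^k$ and has bounded support there.

**STAGE 4.** Write $V_n=V(\theta_{1,n})$. If $\theta_{1,n}\in U$, compute
$$
\Delta_n=\frac1n\sum_{i=1}^n\phi_{\theta_{1,n}}\big(V_n^{-1/2}(y_i-X_i\beta_{1,n})\big),\qquad
\widetilde V_n=V_n^{1/2}(I_k+\Delta_n)V_n^{1/2}\in\mathcal L.
$$
If $\theta_{1,n}\notin U$, or $\|\Delta_n\|>1/2$, or $\widetilde V_n\notin V(\Theta)$, take $\widetilde V_n=V_n$ instead.

The regression estimator is left unchanged. The functional $\widetilde V(\cdot)$ is defined in the same way, with an integral in place of the average.

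**Theorem 5.** *Suppose that (F) holds.*

*(i) At every sample, $\widetilde V_n$ and $V_n$ have the same replacement breakdown point, for both explosion and implosion.*

*(ii) If (I) holds and $\theta^*\in U$, then $S(\widetilde V(\cdot))$ has influence function $\phi_{\theta^*}(z)$ at $P$, and*
$$
\sqrt n\,S(\widetilde V_n)=\frac1{\sqrt n}\sum_{i=1}^n\phi_{\theta^*}(z_i)+o_P(1).
$$

**Corollary 3.** *Let $s>s_0$. In each of the following cases, there is a family satisfying (F) with $\sigma(\phi_\theta)<s$ and the stated bound, for all $\theta\in U$.*

*(a) $U=\{\chi>1\}$ and $G(\phi_\theta)<G_{\rm MM}(\theta,s)$.*

*(b) Under (N): $U=\Theta$ and $G_A(\phi_\theta)<g(s)\lambda_1(A)$ for all nonzero $A\in\mathcal T_\theta$.*

*(c) At the normal distribution: $U=\Theta$ and $G(\phi_\theta)<C_s\sqrt{l-1}$.*

Take any MM-estimator in one of the models of Corollary 2, and apply (b) with $s=\sigma_1$. The result is a single estimator with the same breakdown point. At every $\theta^*$, it has strictly smaller asymptotic variance and strictly smaller GES for every scale invariant parameter with nonzero gradient.

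## 8 Application

Consider the random intercept model, and let $e=k^{-1/2}(1,\ldots,1)^T$. For every $\theta$, the space $\mathcal T$ is spanned by $ee^T-I_k/k$. With $t=|e^Tu|$,
$$
Q(u)=\frac{k}{k-1}\Big(t^2-\frac1k\Big)\Big(ee^T-\frac{I_k}{k}\Big).
$$
Here $t^2$ is the fraction of the squared Mahalanobis distance that is due to the subject mean. It is typically of order $1/k$, but it can equal one without making the distance unusual.

Let $f=\min(t^2,\tau)$ and $M=\operatorname{cov}(f,t^2)/\operatorname{var}(t^2)$. Replacing $t^2-1/k$ by $(f-\mathbb Ef)/M$ gives a direction function. The resulting product curve does not depend on $\theta$, so it satisfies (F). Compared with the MM-estimator, the variance and the GES are multiplied by
$$
\frac{\operatorname{var}f}{M^2\operatorname{var}(t^2)}
\qquad\text{and}\qquad
\frac{\max|f-\mathbb Ef|}{M(1-1/k)},
$$
respectively. The density of $t$ on $[0,1]$ is $1$ for $k=3$ and $\frac32(1-t^2)$ for $k=5$. Integrating polynomials gives the following values, for every $\rho_1$ and every density in (E).

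| $k$ | $\tau$ | variance factor | GES factor |
|---|---|---|---|
| 3 | 2/3 | 1.044 | $2/3$ |
| 5 | 1/2 | 1.069 | $36/71\approx0.507$ |

For $k=5$ at the normal distribution, Section 10 of [13] reports $(\sigma_1,G_2)=(1.107,1.270)$ for the biweight with $c_1=5.675$. The least sensitive biweight reported there has $(1.285,1.204)$. By Lemma 1, no loss function gives $G_2<1$. On the same scale, Stage 4 turns the first pair into approximately $(1.18,0.64)$.

## 9 Supplemental Material

### 9.1 Proofs for Section 3

**Proof of Lemma 1.** Every MM-weight with $\sigma_1<s$ satisfies the two constraints. Conversely, let $w$ satisfy them, with $|w|\leq b$. Since $\psi>0$, we may replace $w$ by $\nu w_+/\mathbb E[w_+\psi]$, and so assume that $0\leq w\leq b$.

Approximate $w$ in mean square by a smooth function $\tilde w$ with $0<\tilde w\leq b$ on $(0,\infty)$, which is proportional to $r^2$ near zero and equal to $b$ for large $r$. Let $\kappa_R$ be a smooth function with values in $[0,1]$ that equals one on $[0,R]$, is positive on $[0,R+1)$, and vanishes afterwards. Put
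$$
\rho_1(t)=\int_0^{|t|}\frac{\tilde w(r)\kappa_R(r)}{r}\,dr .
$$
For $R>c_0$, the ratio $\rho_1/\rho_0$ on $(0,c_0]$ is bounded and does not depend on $R$, whereas $\sup\rho_1\to\infty$ as $R\to\infty$. So (3.4) holds for large $R$. The MM-weight of $\rho_1$ is $\nu\tilde w\kappa_R/\mathbb E[\tilde w\kappa_R\psi]$. As $\tilde w\kappa_R\to w$ in mean square, the normalizing factor tends to one and the second moment tends to $\mathbb Ew^2<s\nu$. This proves the first claim.

For $s>s_0$, a multiple of $\min(\psi,b)$ satisfies the constraints when $b$ is large, so $g(s)<\infty$. Convexity follows by taking convex combinations of weights. Finally, $\nu=\mathbb E[w\psi]\leq k\operatorname{ess\,sup}|w|$, and the constant $w=k+2$ satisfies the constraints for $s>(k+2)/k$. ∎

### 9.2 Proofs for Section 4

Theorems 1 and 3 both rest on the following lemma.

**Lemma 2.** *Let $D\subset\mathcal T$ be a compact convex set that contains the range of $Q$. Suppose that no nonzero affine map $\ell:\mathcal T\to\mathcal T$ satisfies*
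$$
\langle\ell(Q(u)),B-Q(u)\rangle\leq0\quad\text{for all }B\in D\text{ and }\|u\|=1.\tag{$*$}
$$
*Then for every $s>s_0$, there are $\eta<1$ and a product curve with $\sigma(\phi)<s$ and values in $\eta g(s)D$.*

*Proof.* By (3.1), zero is an interior point of $D$. Consider the pairs $(\mathbb Eh,\mathbb E[h\otimes Q])$, where $h$ runs over the even Lipschitz functions with values in the interior of $D$. They form a nonempty convex set in a finite dimensional space.

Suppose this set does not contain $(\mathbb EQ,\mathbb E[Q\otimes Q])$. Separation then gives a nonzero affine map $\ell$ with $\mathbb E\langle\ell(Q),h-Q\rangle\leq0$ for all such $h$. Take $h=t\{Q+\kappa(B-Q)\}$, where $B\in D$ and $\kappa$ is an even Lipschitz function with values in $[0,1]$, and let $t\uparrow1$. We find
$$
\mathbb E[\kappa\,\langle\ell(Q),B-Q\rangle]\leq0 .
$$
The second factor is even and continuous, and $\kappa$ is arbitrary. So $(*)$ holds, contrary to the assumption.

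Hence there is a direction function $h$ with values in the interior of $D$. Its range is compact, so it lies in $(1-\varepsilon)D$ for some $\varepsilon\in(0,1)$. For $0<t<1$, the direction function $h_t=Q+t(h-Q)$ has values in $(1-\varepsilon t)D$. By (3.1) and (3.7), $h-Q$ is uncorrelated with $Q$. Therefore, for a constant $C$,
$$
\operatorname{var}h_t=\operatorname{var}Q+t^2\operatorname{var}(h-Q)\preceq(1+Ct^2)\operatorname{var}Q .
$$
By Lemma 1, $g$ is locally Lipschitz. For small $t$, we can thus choose an MM-weight $w$ with $\sigma_1<s/(1+Ct^2)$ and $\sup w\leq g(s)+O(t^2)$. Then $\sigma(wh_t)<s$, and $wh_t$ has values in $(1-\varepsilon t)(g(s)+O(t^2))D$. Taking $t$ small finishes the proof. ∎

**Proof of Theorem 1.** The upper bound is immediate. For the lower bound, let $\phi$ be an influence curve with $\sigma(\phi)<s$, and put
$$
w(r)=\mathbb E[\langle\phi,Q\rangle\mid r]/\bar Q^2 .
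$$
Summing (3.3) over an orthonormal basis of $\mathcal T$ gives $\mathbb E[w\psi]=2(l-1)/\bar Q^2=\nu$. By the Cauchy–Schwarz inequality, $w^2\leq\mathbb E[\|\phi\|^2\mid r]/\bar Q^2$. Hence $\mathbb Ew^2<2s(l-1)/\bar Q^2=s\nu$ and $|w|\leq G(\phi)/\bar Q$. Lemma 1 yields $G(\phi)\geq g(s)\bar Q=G_{\rm MM}/\chi$.

Now let $\chi>1$, and let $D$ be the ball in $\mathcal T$ with center zero and radius $\chi\bar Q$. On a nonempty open subset of the sphere, $Q(u)$ is interior to $D$, and there $(*)$ forces $\ell(Q(u))=0$. Since $\ell\circ Q$ is a polynomial and $k\geq2$, it vanishes on the whole sphere. By (3.1), $\ell=0$. The last claim now follows from Lemma 2. ∎

**Proof of Theorem 2(i).** The projection of $uu^T$ onto $\mathcal A$ is $Q(u)+I_k/k$. So $\chi=1$ if and only if this projection has constant norm. A congruence changes $\mathcal A$ only by an orthogonal conjugation, so we may take $\mathcal L=\mathcal H_p(\mathbb F)$.

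This space contains $I_k$ and is closed under squaring. For associative $\mathbb F$ this is clear, and for $p=2$ it follows from $U_aU_a^T=U_a^TU_a=\|a\|^2I_d$. Hence $\mathcal L$ is closed under $A\circ B=(AB+BA)/2$, and therefore under $ABA=2A\circ(A\circ B)-A^2\circ B$. Since $\Sigma^{-1/2}$ is a polynomial in $\Sigma$, it follows that $\mathcal A=\mathcal L$.

Split a unit vector into blocks $u_1,\ldots,u_p\in\mathbb R^d$, and let $a$ run over an orthonormal basis of $\mathbb F$. For fixed $j$, the $d$ vectors $U_au_j$ are orthogonal and have norm $\|u_j\|$. The squared norm of the projection of $uu^T$ onto $\mathcal L$ is therefore
$$
\sum_i\frac{\|u_i\|^4}{d}+\sum_{i<j}\sum_a\frac{(2u_i^TU_au_j)^2}{2d}
=\frac1d\Big(\sum_i\|u_i\|^2\Big)^2=\frac1d.\tag{9.1}
$$
Thus $\chi\equiv1$, and Theorem 1 applies. ∎

**Proof of Theorem 2(ii).** The set $\{\chi=1\}$ is relatively closed. Suppose that it has positive measure. In view of Theorem 1, it suffices to show that $\mathcal L$ is congruent to a Hermitian structure.

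*Step 1: three identities.* Put
$$
c=\frac1k+\bar Q^2=\frac{k+2l}{k(k+2)}.
$$
The equality $\chi(\theta)=1$ says that the projection of $zz^T$ onto $\mathcal A$ has squared norm $c\|z\|^4$ for all $z$. With $x=\Sigma^{-1/2}z$, this reads
$$
\max_{L\in\mathcal L}\big\{2x^TLx-\operatorname{tr}(\Sigma^{-1}L\Sigma^{-1}L)\big\}=c\,(x^T\Sigma x)^2,\qquad x\in\mathbb R^k.\tag{9.2}
$$
For fixed $x$, both sides are rational functions of $\Sigma\in\mathcal L$. They agree on a set of positive measure, so (9.2) holds for all positive definite $\Sigma\in\mathcal L$. This statement is invariant under congruence, and we may assume that $I_k\in\mathcal L$.

Let $\Omega$ be the orthogonal projection onto $\mathcal L$. Fix a unit vector $x$ and put $R=\Omega(xx^T)$, so that $\langle B,R\rangle=x^TBx$ for $B\in\mathcal L$. For $\Sigma=I_k+tB$, the left side of (9.2) equals $\langle R,J(t)^{-1}R\rangle$, where $J(t)L=\Omega(\Sigma^{-1}L\Sigma^{-1})$. We have $J(t)=\mathrm{Id}-tJ_1+t^2J_2+O(t^3)$, with self-adjoint operators
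$$
J_1L=\Omega(BL+LB),\qquad J_2L=\Omega(B^2L+BLB+LB^2).
$$
Hence $J(t)^{-1}=\mathrm{Id}+tJ_1+t^2(J_1^2-J_2)+O(t^3)$. The right side of (9.2) is $c(1+t\langle B,R\rangle)^2$. Comparing coefficients gives, for all $B\in\mathcal L$,
$$
\operatorname{tr}R^2=c,\qquad \operatorname{tr}(BR^2)=c\langle B,R\rangle,\tag{9.3}
$$
$$
\|\Omega(BR+RB)\|^2=2\operatorname{tr}(B^2R^2)+\operatorname{tr}(BRBR)+c\langle B,R\rangle^2.\tag{9.4}
$$

*Step 2: $R/c$ is a projection.* By (9.3), $\Omega(R^2)=cR$ and $\operatorname{tr}R^3=c^2$. Taking $B=R$ in (9.4) gives $4c^3=3\operatorname{tr}R^4+c^3$, so that $\operatorname{tr}R^4=c^3$. Consequently,
$$
\|R^2-cR\|^2=c^3-2c^3+c^3=0 .
$$
Thus $E_x=R/c$ is an orthogonal projection that belongs to $\mathcal L$. Since $\operatorname{tr}R=x^Tx=1$, its rank is $d=1/c$. Since $x^TE_xx=\|R\|^2/c=1$, its range contains $x$.

If $v$ is a unit vector in this range, then
$$
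\langle E_v,E_x\rangle=d\,v^TE_xv=d=\|E_v\|^2=\|E_x\|^2,
$$
so that $E_v=E_x$. (Compare Yiu [21], where fibers of quadratic maps between spheres are shown to be great spheres.) It follows that $v^TBv=x^TBx$ for all such $v$ and all $B\in\mathcal L$. In other words,
$$
E_xBE_x=(x^TBx)E_x,\qquad B\in\mathcal L.\tag{9.5}
$$

*Step 3: $\mathcal L$ is a Jordan algebra.* By (9.5), $\operatorname{tr}(BRBR)=c^2d\,(x^TBx)^2=c\langle B,R\rangle^2$. The right side of (9.4) therefore equals
$$
2\operatorname{tr}(B^2R^2)+2\operatorname{tr}(BRBR)=\|BR+RB\|^2 .
$$
Hence $BR+RB\in\mathcal L$. The matrices $R=\Omega(xx^T)$ span $\mathcal L$, so $AB+BA\in\mathcal L$ for all $A,B\in\mathcal L$.

*Step 4: the blocks.* We use the classical decomposition of a Jordan algebra by idempotents [9]. If a unit vector $v$ is orthogonal to the range of $E_x$, then $\langle E_v,E_x\rangle=0$, so the two ranges are orthogonal. Choosing such vectors successively, we obtain $I_k=E_1+\cdots+E_p$, where each $E_i$ is of the form $E_x$. In particular, $k=pd$. Solving $c=p/k$ for $l$ gives
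$$
l=p+d\,p(p-1)/2.\tag{9.6}
$$
Since $l\geq2$, we have $p\geq2$.

Write matrices in $d\times d$ blocks, using orthonormal bases of the ranges of the $E_i$. By (9.5), all diagonal blocks of members of $\mathcal L$ are scalar. For $i\neq j$ and $B\in\mathcal L$, two applications of Step 3 give $E_iBE_j+E_jBE_i\in\mathcal L$. Thus the blocks above the diagonal range independently over linear spaces $\mathcal U_{ij}$, and we put $\mathcal U_{ji}=\mathcal U_{ij}^T$.

Squaring $E_iBE_j+E_jBE_i$ shows that $U^TU$ is scalar for every $U\in\mathcal U_{ij}$. So $U\mapsto Ue_1$ is injective, where $e_1$ is the first basis vector, and $\dim\mathcal U_{ij}\leq d$. By (9.6), all these dimensions equal $d$. In particular, each $\mathcal U_{1j}$ contains an orthogonal matrix. After changing the bases in blocks $2,\ldots,p$, we have $I_d\in\mathcal U_{1j}$ for all $j\geq2$.

*Step 5: the division algebra.* For $a\in\mathbb R^d$, let $U_a$ be the member of $\mathcal U_{12}$ with $U_ae_1=a$, and define $a\cdot b=U_ab$. This product is bilinear, has two-sided unit $e_1$, and satisfies $\|a\cdot b\|=\|a\|\|b\|$. Hurwitz's theorem (see [4]) states that such an algebra is isometrically isomorphic to the real numbers, complex numbers, quaternions, or octonions. For $p=2$, this finishes the proof.

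Let $p\geq3$. By Step 3, $\mathcal U_{ij}\mathcal U_{jh}\subset\mathcal U_{ih}$ for distinct $i,j,h$. Taking $j=1$ shows that all these spaces contain $I_d$. It follows that $\mathcal U_{ij}\subset\mathcal U_{ih}$ and $\mathcal U_{jh}\subset\mathcal U_{ih}$, so all of them coincide. The common space is closed under multiplication, which gives $U_aU_b=U_{a\cdot b}$. Hence the algebra is associative, and the octonions are excluded. In the chosen basis, $\mathcal L=\mathcal H_p(\mathbb F)$. ∎

**Proof of Corollary 1.** For all $u$, we have $\|Q(u)\|^2\leq\|uu^T-I_k/k\|^2=1-1/k$. The space $\mathcal A$ contains $vv^T$ for some unit vector $v$, and equality holds at $u=v$. Both formulas follow. They show that $\chi=1$ only if $l=k(k+1)/2$. ∎

### 9.3 Proofs for Section 5

**Proof of Theorem 3.** Replacing $\Phi(x)$ by $\Sigma^{-1/2}\Phi(\Sigma^{-1/2}x)\Sigma^{-1/2}$ shows that (N) for $\mathcal L$ is equivalent to (N) for $\mathcal A$.

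(i) Let $D$ be the convex hull of the range of $Q$. Then $\max_{B\in D}\langle A,B\rangle=\lambda_1(A)$ for $A\in\mathcal T$. Hence (5.1) follows from Lemma 2, provided that no nonzero $\ell$ satisfies $(*)$.

Suppose that such an $\ell$ exists, and put $N(x)=\|x\|^2\ell(Q(x/\|x\|))$. This matrix has trace zero, and its entries are quadratic forms in $x$. By (3.1), it is not identically zero. Condition $(*)$ says that $u^TN(u)u=\lambda_1(N(u))$. Therefore
$$
N(x)x=\alpha(x)x,\qquad \alpha(x)=\lambda_1(N(x)).
$$
From $x_2(N(x)x)_1=x_1(N(x)x)_2$, we see that $x_1$ divides the cubic form $(N(x)x)_1$. So $\alpha$ agrees with a quadratic form where $x_1\neq0$, and by continuity everywhere. The matrix $\Phi(x)=\alpha(x)I_k-N(x)$ lies in $\mathcal A$, is positive semidefinite, and annihilates $x$. Its traceless part $-N$ is not identically zero. This contradicts (N).

(ii) Let $\Phi$ be a nonzero map as in (N), with values in $\mathcal A$. Let $\Phi(x,v)$ be the symmetric bilinear map with $\Phi(x,x)=\Phi(x)$. The coefficient of $t$ in $\Phi(x+tv)(x+tv)=0$ gives $\Phi(x)v=-2\Phi(x,v)x$. Hence
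$$
v^T\Phi(x)v=-2v^T\Phi(x,v)x=x^T\Phi(v)x .
$$
For a unit vector $u$, it follows that $v^T\Phi(u)v=\langle\Phi(v),Q(u)+I_k/k\rangle$. So $\Phi(u)$ is an affine function of $Q(u)$.

Put $\alpha(u)=\operatorname{tr}\Phi(u)/k$ and $N(u)=\alpha(u)I_k-\Phi(u)\in\mathcal T$. Then $\mathbb E\alpha>0$ and
$$
\lambda_1(N(u))=\alpha(u)=\langle N(u),Q(u)\rangle .
$$
Because $N$ is affine in $Q$, (3.3) implies that $\mathbb E[\psi\langle N,\phi\rangle]$ has the same value for all influence curves. Taking the curve $(k+2)Q$ shows that this value is $k(k+2)\mathbb E\alpha$.

Suppose that $G_A(\phi)\leq b\lambda_1(A)$ for all $A\in\mathcal T$. By separability, almost surely $\langle A,\phi\rangle\leq b\lambda_1(A)$ for all $A$ at once. Hence
$$
k(k+2)\mathbb E\alpha=\mathbb E[\psi\langle N,\phi\rangle]\leq b\,\mathbb E[\psi\alpha]=bk\,\mathbb E\alpha .
$$
Thus $b\geq k+2$, which equals $g(s)$ by Lemma 1. ∎

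**Proof of Corollary 2.** The positive semidefinite matrices of trace one in $\mathcal L$ form a compact set. So the stated property of $x$ holds on a neighborhood of $x$. Any $\Phi$ as in (N) vanishes on this neighborhood, and hence everywhere.

In cases (a) and (b), all members of $\mathcal L$ have a constant diagonal. If such a matrix is positive semidefinite and $Le_1=0$, then its diagonal vanishes and $L=0$.

In case (c), choose $x$ outside the column space of $[Z_2\cdots Z_l]$, with $Z_j^Tx\neq0$ for all $j$. If $a_1x+\sum_{j\geq2}a_jZ_jZ_j^Tx=0$, then first $a_1=0$. Full column rank then gives $a_jZ_j^Tx=0$, so all $a_j$ vanish. ∎

### 9.4 Proofs for Section 6

**Proof of Theorem 4.** (i) The vector $\xi=\sqrt{\nu/2}\,Q$ has mean zero and identity variance on $\mathcal T$. For a unit $A\in\mathcal T$ and a standard normal vector $Y$,
$$
\mathbb E(Y^TAY)^4=48\operatorname{tr}A^4+12\leq60,\qquad \mathbb E\|Y\|^8\geq\nu^2 .
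$$
Since the length and direction of $Y$ are independent, $\mathbb E\langle A,\xi\rangle^4\leq15$. The Cauchy–Schwarz inequality, applied in each coordinate, gives
$$
\mathbb E[\|\xi\|^2\langle A,\xi\rangle^2]\leq15(l-1).
$$

Let $b=\frac32\sqrt{(l-1)/\delta}$ and $\omega=\min(1,b/\|\xi\|)$. Put $a=\mathbb E[\omega\xi]$ and $M=\mathbb E[\omega\,\xi\otimes\xi]$. From $(1-1/t)_+\leq4t^2/27$, we obtain for every unit $A\in\mathcal T$
$$
1-\langle A,MA\rangle\leq\frac{4}{27}\cdot\frac{15(l-1)}{b^2}\leq\delta .
$$
From $(t-b)_+\leq t^2/(4b)$, we obtain
$$
\|a\|=\|\mathbb E[(1-\omega)\xi]\|\leq\frac{l-1}{4b}=\frac{\sqrt{\delta(l-1)}}{6}.
$$

The function $h=\sqrt{2/\nu}\,M^{-1}(\omega\xi-a)$ is even and Lipschitz, and it satisfies (3.7). Since $\omega^2\leq\omega$,
$$
\operatorname{var}h\preceq\frac2\nu M^{-1}\preceq\frac{\operatorname{var}Q}{1-\delta}.
$$
Finally, for $\delta\leq1/5$,
$$
\|h\|\leq\frac{3/2+\delta/6}{1-\delta}\cdot\frac{\bar Q}{\sqrt\delta}\leq\frac{2\bar Q}{\sqrt\delta}.
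$$
Together with (3.6), this proves (i).

(ii) At the normal distribution, $\mathbb E\psi^2=\nu$, so $s_0=1$. Choose $\delta\leq1/5$ such that $s'=(1-\delta)s>1$. By Lemma 1, $g(s')=k+2$ for $k>2/(s'-1)$, and $g(s')$ is finite in the finitely many remaining dimensions. Hence $g(s')<K_s(k+2)$ for all $k$, where $K_s$ depends only on $s$. Moreover,
$$
\sqrt{2(l-1)}\leq(k+2)\bar Q\leq2\sqrt{l-1}.
$$
Apply (i) to an MM-weight with $\sigma_1<s'$ and $\sup w<K_s(k+2)$. This gives the required product curve, with $C_s=4K_s/\sqrt\delta$. The remaining inequalities follow from Theorem 1 and from $G_{\rm MM}\geq(k+2)\chi\bar Q\geq\chi\sqrt{2(l-1)}$. ∎

### 9.5 Proofs for Section 7

**Proof of Theorem 5.** For every data set, $\frac12V_n\preceq\widetilde V_n\preceq\frac32V_n$. This proves (i).

For (ii), write $\zeta=(\beta,\theta)$ and $\zeta^*=(\beta^*,\theta^*)$, and put
$$
\varphi_\zeta(y,X)=\phi_\theta\big(V(\theta)^{-1/2}(y-X\beta)\big),\qquad
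D(\theta)=\Sigma^{-1/2}V(\theta)\Sigma^{-1/2}-I_k .
$$
By (F), on a ball around $\zeta^*$ the functions $\varphi_\zeta$ are uniformly bounded. They are also Lipschitz in $\zeta$ with constant $C(1+\|X\|)$, because they vanish when the standardized residual is large.

Let $p_\zeta$ be the model density with respect to the product of Lebesgue measure and the law of $X$. By (E), $\sqrt{p_\zeta}$ is continuously differentiable in $\zeta$, and the Fisher information is finite and continuous. The model is therefore differentiable in quadratic mean [20, Lemma 7.6], and hence in $L_1$. Denote its score at $\zeta^*$ by $\dot\ell$. Since $\int\varphi_\zeta p_\zeta=0$, dominated convergence gives
$$
\int\varphi_\zeta\,dP=\int\varphi_\zeta\,(p_{\zeta^*}-p_\zeta)
=-\mathbb E\big[\varphi_{\zeta^*}\,\dot\ell^{\,T}(\zeta-\zeta^*)\big]+o(\|\zeta-\zeta^*\|).
$$
The regression score is odd in $z$ and contributes nothing. By (3.2) and (3.3), with $\Pi=\Pi_{\theta^*}$,
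$$
\int\varphi_\zeta\,dP=-\Pi D(\theta)+o(\|\zeta-\zeta^*\|).\tag{9.7}
$$
Furthermore, for $\theta\to\theta^*$ and symmetric $\Delta\to0$ of trace zero, a Taylor expansion gives
$$
S\big(V(\theta)^{1/2}(I_k+\Delta)V(\theta)^{1/2}\big)
=\Pi D(\theta)+\Delta+O(\|\theta-\theta^*\|^2+\|\Delta\|^2).\tag{9.8}
$$

Since $\mathbb E\|X\|^2<\infty$, the Lipschitz bound makes $\{\varphi_\zeta\}$ a Donsker class [20, Example 19.7]. Asymptotic equicontinuity [20, Lemma 19.24], together with (I) and (9.7), yields
$$
\Delta_n=-\Pi D(\theta_{1,n})+\frac1n\sum_{i=1}^n\phi_{\theta^*}(z_i)+o_P(n^{-1/2}).
$$
In particular, the update in Stage 4 is accepted with probability tending to one. The expansion of $S(\widetilde V_n)$ now follows from (9.8).

At $P_t=(1-t)P+t\delta_{(y_0,X_0)}$, condition (I) gives $(\beta_t,\theta_t)=\zeta(P_t)=\zeta^*+O(t)$. By (9.7), the correction in Stage 4 equals $-\Pi D(\theta_t)+t\phi_{\theta^*}(z_0)+o(t)$. Then (9.8) gives $S(\widetilde V(P_t))=t\phi_{\theta^*}(z_0)+o(t)$, while $\widetilde V(P)=\Sigma$. ∎

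**Proof of Corollary 3.** Since $G=\max_{\|A\|=1}G_A$, each case asks for inequalities of the form
$$
\sigma(\phi_\theta)<s,\qquad G_A(\phi_\theta)<b(\theta,A)\quad\text{for all unit }A\in\mathcal T_\theta,\tag{9.9}
$$
where $b$ is continuous. For each $\theta_0\in U$, Theorem 1, 3, or 4 provides a product curve $wh$ that satisfies (9.9) at $\theta_0$. Put $f=h-Q_{\theta_0}$, and define
$$
h_\theta(u)=Q_\theta(u)+\Pi_\theta f(u)-\frac\nu2\,\mathbb E_v\big[\langle Q_\theta(v),Q_\theta(u)\rangle\,\Pi_\theta f(v)\big],
$$
where $v$ is uniform on the sphere. By (3.1), $h_\theta$ is a direction function at $\theta$, and $h_{\theta_0}=h$. The projection $\Pi_\theta$ is smooth in $\theta$. By continuity and compactness, $wh_\theta$ therefore satisfies (9.9) on a neighborhood of $\theta_0$.

These neighborhoods cover $U$. Take a subordinate, locally finite, smooth partition of unity $\{\pi_j\}$, with corresponding curves $w_jh_{j,\theta}$, and put
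$$
\phi_\theta(z)=\sum_j\pi_j(\theta)\,w_j(r)\,h_{j,\theta}(u),\qquad \phi_\theta(0)=0 .
$$
Conditions (3.3) are affine in $\phi$, and $\sigma$ and $G_A$ are convex. So $\phi_\theta$ is an even influence curve that satisfies (9.9). Each $w_j$ is Lipschitz, has compact support, and vanishes at zero. Hence $w_j(\|z\|)h_{j,\theta}(z/\|z\|)$ is Lipschitz in $(\theta,z)$, for $\theta$ in compact sets, and (F) holds. ∎
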